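# Topology–Stability Decoupling in Trust–Controversy Dynamics: A Proof by Two Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether public trust in AI recovers after a controversy may depend on the network through which opinions spread. Lai, Liang, and Huang (2026) bound this dependence in a linear model of trust and controversy. Suppose the memory coefficient exceeds every agent's susceptibility by more than twice the square root of the coupling strength. Then, for every row-stochastic network, the spectral radius lies in one explicit interval around that coefficient. Their proof combines a nonlinear eigenvalue problem, an eigenvalue-free annulus, a homotopy, and the argument principle. We prove the full theorem by applying the triangle inequality to a weighted sum and a weighted difference of two norms. The only outside fact needed is that the powers of a matrix of spectral radius below one tend to zero. The proof also allows equality in the gap condition and singular reactivity matrices.

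## 1 Introduction

Controversies over public uses of AI affect trust, and trust in turn affects how controversies are perceived. Lai, Liang, and Huang (2026) describe this loop by an affine recursion. Deviations die out exactly when its Jacobian $J_{2n}$ has spectral radius $\rho(J_{2n})<1$, as for any affine system. The Jacobian contains an influence network that is seldom observed, so it matters how far the network can move the spectral radius.

Their answer is Theorem S1, the one formally stated theorem of their paper. When memory dominates susceptibility by a stated margin, $\rho(J_{2n})$ is within an explicit distance $\delta$ of the memory coefficient $c$. The hard direction is the lower bound. The Jacobian need be neither normal nor nonnegative, and one must show that it has a large eigenvalue. The original proof separates the whole spectrum into two groups and counts the eigenvalues in each.

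Neither step is necessary. We exhibit a function of the state that, at every state, is at least $c-\delta$ times its previous value after one update. This gives the lower bound, and changing one sign in the function gives the upper bound.

Our contributions are as follows.

- We prove Theorem S1 with its original constants from one inequality for each direction. Appendix A contains the entire proof and can be read on its own.
- We obtain the authors' extension to a trust-dependent event rate, under its corresponding gap condition, by substituting constants.
- We show that the lower bound is attained. We also show that the largest susceptibility can be replaced by the spectral radius of the trust block, in both the strict gap condition and the conclusion (Appendix B).

## 2 Related Work

### 2.1 Coupled Trust–Event Dynamics

The model joins the opinion dynamics of Friedkin and Johnsen (1990) to a deterministic analogue of the self-exciting process of Hawkes (1971). To prove Theorem S1, Lai, Liang, and Huang (2026, Appendix E) eliminate the memory variable from the eigenvalue equation and derive an annulus that contains no eigenvalue. They deform the coupling to zero, count the enclosed eigenvalues by the argument principle, and check that the enclosed group has the largest modulus. We know of no later proof written for this theorem. We keep their maximum norm and their quadratic equation for $\delta$, and use none of these four steps.

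### 2.2 Eigenvalue Localization

Two earlier general methods also yield the estimate.

The first is Gershgorin's theorem after diagonal scaling (Gerschgorin 1931; Varga 1964). Scaling separates the discs of the memory rows from those of the trust rows. The counting part of the theorem then places eigenvalues in the memory discs, and a limit in the scaling gives the constant. This is short only because the count is quoted. The standard proofs of the count use the same homotopy, with eigenvalue continuity or the argument principle (Li and Zhang 2019).

The second, and the closest to our argument, is the cone method of Struski, Tabor, and Zgliczyński (2014), which builds on Newhouse (2004). Their Lemma 4.1 has the same discriminant condition, for general block matrices. Together with their Theorems 2.10 and 3.3, it gives the lower bound after a limit in the width of the cone. That route passes through forward and backward invariant cones, a spectral decomposition, and a dimension count. We share with it the step of comparing the growth of an orbit with the spectral radius. Our growth inequality holds on the whole space and already has the final constant, so it needs no cone, decomposition, or limit in a parameter.

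### 2.3 Lyapunov Functions and Scope

Certifying instability by a function that grows along trajectories is the classical method of Lyapunov and Chetaev (Chetaev 1961). Sums and differences of norms are familiar test functions in stability theory, and we claim no novelty for the device. What we add is the observation that one choice of weights gives both halves of Theorem S1 exactly.

## 3 Model

### 3.1 Update Equations

For $n$ agents, trust $T_t$, controversy intensity $S_t$, and memory $H_t$ are vectors in $\mathbb R^n$ satisfying

$$
\begin{aligned}
T_{t+1}&=AWT_t+(I-A)T_1+BS_t,\\
H_{t+1}&=\gamma H_t+\alpha T_t+\beta S_t,\qquad S_t=\boldsymbol\mu+H_t .
\end{aligned}
$$

Here $W$ is the row-stochastic influence matrix. The matrix $A=\operatorname{diag}(a_i)$ holds susceptibilities $a_i\in(0,1)$, and $B=\operatorname{diag}(b_i)$ holds reactivities. The scalars $\alpha>0$, $\beta$, and $\gamma$ measure coupling, self-excitation, and persistence. All of these, the inherent trust $T_1$, and the baseline rate $\boldsymbol\mu$ are constant in time.

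### 3.2 Deviation Dynamics

Let $x$ and $y$ be the differences in trust and in memory between two trajectories. One update multiplies $(x,y)$ by

$$
J=J_{2n}=\begin{bmatrix}AW&B\\ \alpha I&cI\end{bmatrix},\qquad c=\gamma+\beta. \tag{1}
$$

| Symbol | Meaning |
|---|---|
| $M=\max_i a_i$ | Largest susceptibility |
| $m=c-M$ | Gap between memory and susceptibility |
| $b$ | Positive bound on all $\lvert b_i\rvert$ ($b_{\max}$ in the source) |
| $q=\alpha b$ | Coupling strength |
| $\delta$ | Smaller root of $\delta^2-m\delta+q=0$ ($\delta_-$ in the source) |

*Table 1: Notation.*

## 4 Theoretical Analysis

### 4.1 Stability Analysis

Assume $m\ge2\sqrt q$, and consider, in the maximum norm, the two functions

$$
V_\pm(x,y)=b\|y\|\pm\delta\|x\|.
$$

The sum measures the size of a deviation. The difference measures how far its memory part outweighs its trust part. Appendix A shows that every state $z=(x,y)$ satisfies

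$$
V_+(Jz)\le(c+\delta)V_+(z),\qquad V_-(Jz)\ge(c-\delta)V_-(z).
$$

Thus no deviation has growth factor above $c+\delta$, and a shock to memory alone has growth factor at least $c-\delta$. This is the bound $|\rho(J)-c|\le\delta$. The quadratic defining $\delta$ is exactly the condition under which the two terms of $V_-$ acquire the same factor.

### 4.2 A Trust-Dependent Baseline Rate

Lai, Liang, and Huang also allow the baseline rate $\boldsymbol\mu_0+ET_t$, where $E=\operatorname{diag}(e_i)$ and $e_i\ge0$. The Jacobian becomes

$$
J^E=\begin{bmatrix}AW+BE&B\\ \alpha I+\beta E&cI\end{bmatrix}. \tag{2}
$$

Our proof uses only the norms of the three blocks other than $cI$, so it covers this matrix with adjusted constants (Appendix A).

## 5 Numerical Illustration

We evaluate the bounds at the parameters of the source's topology experiment, $c=0.85$ and $\alpha=b=0.05$. No new simulation is involved.

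**Small susceptibilities.** If every $a_i\le0.70$, then $|\rho(J)-0.85|\le0.0191$ for every network, which is the source's guarantee.

**Some large susceptibilities.** If some $a_i>0.75$, the uniform gap condition fails. The authors still observe $\rho(J)$ close to $c$, and attribute this heuristically to a gap $c-\rho(AW)\approx0.20$. Appendix B justifies using that gap. For example, every instance with $\rho(AW)\le0.65$ satisfies $|\rho(J)-0.85|\le0.0134$.

## 6 Discussion

### 6.1 Structural Implications

**Implication 1: One certificate serves all networks.** The functions $V_\pm$ do not involve $W$. Under the gap condition, $V_+$ certifies recovery for every network when $c+\delta<1$. Likewise, $V_-$ certifies instability for every network when $c-\delta>1$.

**Implication 2: A few susceptible agents need not end decoupling.** The spectral radius stays within $\sqrt q$ of $c$ whenever $\rho(AW)<c-2\sqrt q$, even if some $a_i$ exceeds $c$.

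### 6.2 Limitations

The original proof shows along the way that exactly $n$ eigenvalues lie within $\delta$ of $c$. That count is not part of Theorem S1, and we do not reprove it. Our results concern the linear model under the stated gap conditions. They do not cover networks that respond to the trust state.

## Appendix A: The Decoupling Theorem

The following statement contains Theorem S1 of Lai, Liang, and Huang (2026). Their version assumes in addition that $B$ is nonsingular and that the gap inequality is strict.

> **Theorem 1 (Topology–Stability Decoupling).** *In (1), take $W$ row-stochastic, $A=\operatorname{diag}(a_i)$ with $0<a_i<1$, and $B=\operatorname{diag}(b_i)$ with $|b_i|\le b$, where $\alpha,b>0$. Put $M=\max_i a_i$, $m=c-M$, and $q=\alpha b$. Whenever $m\ge2\sqrt q$,*
>
> $$|\rho(J)-c|\;\le\;\delta:=\frac{m-\sqrt{m^2-4q}}{2}\;\le\;\min\Big\{\frac{2q}{m},\sqrt q\Big\}.$$

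**Corollary (comparing networks).** Under these hypotheses $\delta$ does not depend on $W$, so changing $W$ changes $\rho(J)$ by at most $2\delta$. All networks are stable if $c+\delta<1$, and all are unstable if $c-\delta>1$.

**Proof of Theorem 1.** We have $0<\delta\le m/2$, so $q=\delta(m-\delta)\ge\delta m/2\ge\delta^2$. This gives both bounds on $\delta$. Substituting $m=c-M$ in $q=\delta(m-\delta)$ gives

$$
q+M\delta=(c-\delta)\delta, \tag{A.1}
$$

and in particular $c-\delta>0$.

Let $\|\cdot\|$ be the maximum norm on $\mathbb C^n$. For $z=(x,y)$ write $Jz=(x',y')$. The rows of $AW$ are nonnegative with sums $a_i\le M$, so

$$
\|x'\|\le M\|x\|+b\|y\|,\qquad \|y'-cy\|\le\alpha\|x\|. \tag{A.2}
$$

Set $V_\pm(z)=b\|y\|\pm\delta\|x\|$.

**Upper bound.** By (A.2) and (A.1),

$$
\begin{aligned}
V_+(Jz)&\le b\big(c\|y\|+\alpha\|x\|\big)+\delta\big(M\|x\|+b\|y\|\big)\\
&=(c+\delta)\,b\|y\|+(c-\delta)\,\delta\|x\|\;\le\;(c+\delta)V_+(z).
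\end{aligned}
$$

Since $V_+$ is a norm, applying this to each eigenvector gives $\rho(J)\le c+\delta$.

**Lower bound.** In the same way,

$$
\begin{aligned}
V_-(Jz)&\ge b\big(c\|y\|-\alpha\|x\|\big)-\delta\big(M\|x\|+b\|y\|\big)\\
&=(c-\delta)\,b\|y\|-(c-\delta)\,\delta\|x\|\;=\;(c-\delta)V_-(z).
\end{aligned}
$$

So $K=J/(c-\delta)$ never decreases $V_-$. Taking $z=(0,y)$ with $\|y\|=1$ gives $V_-(K^tz)\ge b>0$ for all $t$, and hence $K^t\not\to0$. The powers of a square matrix of spectral radius below one tend to zero (Horn and Johnson 2013, Theorem 5.6.12). Therefore $\rho(K)\ge1$, that is, $\rho(J)\ge c-\delta$. $\blacksquare$

**What the proof uses.** The matrix entered only through (A.2). The conclusion therefore holds for any linear map on $\mathbb C^n\times\mathbb C^n$ that satisfies (A.2) in some norm, with constants $M\ge0$ and $\alpha,b>0$ such that $c-M\ge2\sqrt{\alpha b}$.

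**Extension to a trust-dependent baseline rate.** For $\beta\ge0$, the matrix $J^E$ in (2) satisfies (A.2) in the maximum norm with $M$ and $\alpha$ replaced by

$$
M'=\max_i\,(a_i+|b_i|e_i),\qquad \alpha'=\alpha+\beta\max_i e_i .
$$

So Theorem 1 holds for $J^E$ with $m'=c-M'$ and $q'=\alpha'b$, provided $m'\ge2\sqrt{q'}$.

## Appendix B: Sharpness and a Network-Specific Gap

Nothing in this appendix is needed for Theorem 1.

> **Proposition 2.** *Let $W,A,B,\alpha,b$ be as in Theorem 1.*
>
> *(i) If $m\ge2\sqrt q$, the choice $W=I$, $A=MI$, $B=-bI$ gives $\rho(J)=c-\delta$.*
>
> *(ii) If $g:=c-\rho(AW)>2\sqrt q$, then, with no condition on $m$,*
>
> $$|\rho(J)-c|\le\frac{g-\sqrt{g^2-4q}}{2}.$$

**Proof of (i).** Up to a permutation of coordinates, $J$ is a direct sum of $2\times2$ matrices with trace $M+c$ and determinant $Mc+q$. By (A.1), their eigenvalues are $c-\delta$ and $M+\delta$. Since $2\delta\le m$, we have $0<M+\delta\le c-\delta$.

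**Proof of (ii).** Fix $r$ with $\rho(AW)<r<c-2\sqrt q$, and let

$$
v=\sum_{k\ge0}(AW/r)^k\mathbf 1 ,
$$

where $\mathbf 1$ is the all-ones vector. The series converges because $\rho(AW/r)<1$. Entrywise, $v\ge\mathbf 1$ and $AWv=r(v-\mathbf 1)\le rv$.

Use the norm $\|x\|_v=\max_i|x_i|/v_i$. Since $AW$ is nonnegative, $\|AWx\|_v\le r\|x\|_v$. Since $B$ is diagonal, $\|By\|_v\le b\|y\|_v$. Thus (A.2) holds with $r$ in place of $M$, and the bound of Theorem 1 holds with $c-r$ in place of $m$. Let $r\downarrow\rho(AW)$. $\blacksquare$
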